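# Noise Makes Oja's Nonlinear Subspace Rule Learn Individual Principal and Independent Components

Claude

*Autonomous unpublished manuscript*

The nonlinear version of Oja's subspace rule treats all neurons alike, and in a signal-plus-noise model its averaged differential equation is at rest at every orthonormal basis of the PCA subspace. This paper proves that the discrete algorithm nevertheless selects a basis. With a gentle sigmoid and small gains, any number of neurons converge with high probability from a random start to the individual principal eigenvectors of a generic Gaussian input, or to the individual sources of a noisy orthogonal mixture. The squared gains must have a divergent sum. Under the usual conditions of stochastic approximation, the probability of finding the components is zero.

## 1 Introduction

Oja's subspace rule (Oja 1989) learns the subspace spanned by the principal eigenvectors of the input covariance matrix, but no particular basis of it. The individual eigenvectors are usually obtained by ordering the neurons (Sanger 1989) or by weighting them differently (Oja *et al.* 1992). An early hope was that a nonlinearity would allow identical neurons to find meaningful components. The simplest such rule is (Oja *et al.* 1991; Karhunen and Joutsensalo 1994)

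$$W_{k+1}=W_k+\mu_k h(W_k,x_k),\qquad h(W,x)=[I-WW^T]\,x\,g(W^Tx)^T \tag{1.1}$$

Here the columns of the $L\times M$ matrix $W_k$ are the weight vectors, $x_k$ is the input, $\mu_k\ge 0$ is the gain, and the odd function $g$ acts componentwise.

Karhunen and Joutsensalo (1994) found experimentally that nonlinear rules of this family can separate signals in noise. Karhunen (1994) gave the exact gain bound for boundedness in the linear case and proposed an extension to 1.1. The linear averaged equation was analyzed globally by Yan *et al.* (1994). These results do not tell which basis 1.1 learns.

Averaging suggests that there is no preferred basis. Since $W^Th=(I-W^TW)W^Tx\,g(W^Tx)^T$, orthonormal weight vectors are never rotated within their span. In this respect 1.1 differs from the symmetric rules of Oja (1997) and Möller (2020), whose averaged equations already favor certain bases.

We show that this conclusion is wrong for the discrete algorithm. The discarded minor components of the input keep the weights slightly nonorthonormal, and the nonlinearity turns this error into a systematic rotation of order $\mu_k^2$ per step. We compute the rotation exactly and prove that it leads to the principal or independent components.

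Describing motion along a manifold of equilibria through the limit map of the averaged equation is an idea of Katzenberger (1991). Li *et al.* (2022), following Blanc *et al.* (2020), used it for stochastic gradient descent over $O(\mu^{-2})$ steps. Pashakhanloo and Zavatone-Veth (2026) study such motion in linear autoencoders. The closest work on Hebbian learning is Pashakhanloo (2025), who found that the minor components cause an undirected diffusion of order $\mu^3$ in the linear subspace rule. What is new here is the directed drift of the nonlinear rule, its global analysis, and the exact condition on the gains for convergence in infinite time.

## 2 The Main Theorem

Let $2\le M<L$. The inputs are independent copies of a zero-mean vector $x$ with finite moments of all orders. The rule commutes with rotations of the input space, so we may take

$$C=E\,xx^T=\mathrm{diag}(\lambda_1,\dots,\lambda_L),\qquad \lambda_1\ge\dots\ge\lambda_M>\lambda_{M+1}\ge\dots\ge\lambda_L>0$$

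Separating the first $M$ coordinates, write $x=(u;n)$, $C=\mathrm{diag}(\Lambda,C_n)$, and $W=(A;Z)$. We assume that $u$ and $n$ are independent. This holds for Gaussian inputs, and for $M$ sources mixed along orthonormal directions and observed in white Gaussian noise.

The orthonormal bases $(R;0)$ of the PCA subspace form a manifold $\mathcal M$, which we identify with the orthogonal group $O(M)$. At a signed permutation matrix, each neuron extracts exactly one component of $u$.

The nonlinearity is $g(t)=\sigma(at)/a$ with $a>0$. The function $\sigma$ is odd and real analytic, with $\sigma'>0$, $\sigma'(0)=1$, and bounded derivatives of every positive order. The standard example is $\sigma=\tanh$. Changing $a$ amounts to rescaling the input and the gains.

We say that 1.1 *learns the components from* $W_1$ if there is a signed permutation $P$ with the following property. For every integer $q\ge3$ and every $\varepsilon>0$ there is $\eta>0$ such that

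$$\Pr\{W_k\to(P;0)\}\ge1-\varepsilon$$

for all deterministic gain sequences satisfying

$$\sum_k\mu_k^2=\infty,\qquad \sum_k\mu_k^q\le\eta \tag{2.1}$$

This covers $\mu_k=\mu_1k^{-\gamma}$ with $0<\gamma\le1/2$ and small $\mu_1$. We call $\lambda_1,\dots,\lambda_M$ *generic* if no two disjoint nonempty subfamilies have the same mean. Only finitely many hyperplanes are thereby excluded.

**Theorem 1.**

(a) *Let $x$ be Gaussian, let $\lambda_1,\dots,\lambda_M$ be generic, and let $\sigma'''(0)<0$. There is $a_0>0$ such that, for each $a\le a_0$, rule 1.1 learns the components from almost every $W_1$ with $\|W_1\|_2\le1$.*

(b) *Let the components of $u$ be independent and symmetrically distributed, with equal variances and with fourth cumulants $\kappa_i$ satisfying $\sigma'''(0)\kappa_i>0$. For almost every $W_1$ with $\|W_1\|_2\le1$, rule 1.1 learns the components from $W_1$ for all sufficiently small $a$.*

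(c) *Suppose that the deterministic gains satisfy $\sum_k\mu_k^2<\infty$. Then, for almost every $W_1$, the probability of convergence to a signed permutation is zero. This holds for the inputs of (a) with any $a$, and for those of (b) with sufficiently small $a$.*

**Proof.** Let $f(W)=E\,h(W,x)$, and let $\phi_t$ be the flow of the averaged equation $\dot W=f(W)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $[X,Y]=XY-YX$, and $\mathrm{dg}\,X$ for the diagonal part of $X$.

Three standard facts are needed. For a compact manifold $\mathcal N$ of equilibria of a smooth vector field, the *normal eigenvalues* are the eigenvalues of the linearization modulo the tangent space of $\mathcal N$.

- **F1** (Fenichel 1979; Falconer 1983). Suppose all normal eigenvalues have negative real parts. Then the basin of $\mathcal N$ is open, and $\pi=\lim_{t\to\infty}\phi_t$ is a smooth submersion from it onto $\mathcal N$. Near $\mathcal N$ we have $|\phi_t(W)-\pi(W)|\le Ke^{-ct}|W-\pi(W)|$. Openness and smoothness hold jointly in $W$ and any smooth parameter that keeps $\mathcal N$ at rest.
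- **F2** (Hirsch *et al.* 1977, Theorem 4.1). Suppose that at every point no normal eigenvalue has zero real part and some have positive real part. Then $\mathcal N$ has a neighborhood $\mathcal O$ such that, for this field and all sufficiently $C^1$-close fields, the initial points of solutions that eventually stay in $\mathcal O$ form a null set.
- **F3** (Łojasiewicz 1984; Lee *et al.* 2019). Every solution of an analytic gradient ascent flow on a compact manifold converges to a critical point. For almost every initial point, the Hessian at the limit has no positive eigenvalue.

### 2.1 The drift equation

For $R\in O(M)$ put $y=R^Tu$ and $S=R^T\Lambda R$, and define

$$B=E\,y\,g(y)^T,\quad D=\mathrm{diag}(E\,g'(y_i)),\quad \Gamma=E\,g(y)g(y)^T,\quad B_l=B-\lambda_lD\quad(l>M)$$

We use the following condition.

**(H)** For every $R$, all eigenvalues of $B$ and of each $B_l$ have positive real parts.

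At $a=0$, where $g(t)=t$, these matrices are $S$ and $S-\lambda_lI$. Hence (H) holds for small $a$. For Gaussian inputs, integration by parts gives $B=SD$ and $B_l=(S-\lambda_lI)D$. These are products of two positive definite matrices, so (H) holds for every $a$.

Under (H), the Lyapunov equations

$$N_lB_l+B_l^TN_l=\Gamma \tag{2.2}$$

$$B^T\Omega+\Omega B=DNB-B^TND,\qquad N=\sum_{l>M}\lambda_l^2N_l \tag{2.3}$$

have unique solutions. Each $N_l$ is positive semidefinite and $\Omega$ is skew-symmetric. The *drift equation* on $O(M)$ is

$$dR/d\tau=v(R)=R\,\Omega(R) \tag{2.4}$$

**Lemma 1.** *Under (H), $\mathcal M$ is a manifold of equilibria to which F1 applies. At each $R\in\mathcal M$, with $h=h(R,x)$,*

$$\pi'[h]=0\ \text{ for all }x,\qquad \tfrac12E\,\pi''[h,h]=v(R) \tag{2.5}$$

*Proof.* On $\mathcal M$ we have $h=(0;n\,g(y)^T)$, which has mean zero. By the independence of $u$ and $n$, the linearization of $f$ is

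$$(RY;Z)\mapsto(-R(Y+Y^T)B;\ \mathcal LZ),\qquad \mathcal LZ=C_nZD-ZB$$

Thus $H=Y+Y^T$ obeys $\dot H=-HB-B^TH$, and the rows $z_l^T$ of $Z$ obey $\dot z_l=-B_l^Tz_l$. Both systems are stable by (H), so F1 applies.

The derivative $\pi'$ is the identity on the tangent space. Since $\pi'[f]=0$ identically, it annihilates the range of the linearization. This range consists of all $(RHB;Z)$ with $H$ symmetric. Hence $\pi'[(RY;Z)]=R\,\mathcal P(Y)$, where $\mathcal P(Y)$ is the skew-symmetric matrix for which $B^T(Y-\mathcal P(Y))$ is symmetric. Equivalently,

$$B^T\mathcal P(Y)+\mathcal P(Y)B=B^TY-Y^TB \tag{2.6}$$

In particular, $\pi'[h]=0$.

Put $Q(Z_1,Z_2)=\pi''[(0;Z_1),(0;Z_2)]$. As $s\to0$,

$$f(R;sZ)=\big(-s^2RZ^TC_nZD+O(s^3);\ s\mathcal LZ+O(s^2)\big)$$

The terms of order $s^2$ in $\pi'[f]=0$ therefore give

$$Q(Z,\mathcal LZ)=R\,\mathcal P(Z^TC_nZD) \tag{2.7}$$

Choose a zero-mean random $Z$ with uncorrelated rows and $E\,z_lz_l^T=\lambda_lN_l$. The rows of $n\,g(y)^T$ are uncorrelated and have second moments $\lambda_l\Gamma$. By 2.2 and the symmetry of $Q$,

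$$E\,Q(ng^T,ng^T)=-2E\,Q(Z,\mathcal LZ)$$

Since $E\,Z^TC_nZ=N$, equation 2.7 yields $\frac12E\,\pi''[h,h]=-R\,\mathcal P(ND)$. By 2.3 and 2.6, this is $R\Omega$. □

### 2.2 Convergence when the squared gains diverge

Call an equilibrium *exponentially stable* if all eigenvalues of its linearization have negative real parts.

**Lemma 2.** *Assume (H). Let $W_1$ lie in the basin of $\mathcal M$, and let the solution of 2.4 from $\pi(W_1)$ converge to an exponentially stable equilibrium $R_*$. Then, for fixed $q$, $\Pr\{W_k\to R_*\}\to1$ as $\eta\to0$, uniformly over gains satisfying 2.1.*

*Proof.* Below, $c$ and $K$ are positive constants independent of the gains, and $\xi$ is a polynomial in $|x_k|$. They may change from line to line. Write $E_k$ for expectation given the past, $\Delta$ for a one-step increment, $\mu=\mu_k\le\eta^{1/q}$, and $p=q-1$.

For a large fixed $t_0$, set

$$V(W)=\int_0^{t_0}|\phi_t(W)-\pi(W)|^2dt$$

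Near $\mathcal M$ this is comparable to $|W-\pi(W)|^2$, and $V'[f]\le-cV$ by F1. Near $R_*$, choose a smooth Lyapunov function $U$ comparable to $|R-R_*|^2$, with $U'[v]\le-cU$.

Extend $\pi$, $V$, and $U$ from these neighborhoods to the whole matrix spaces, with bounded derivatives, keeping $V$ and $U$ bounded below by a positive constant outside the neighborhoods. Taylor's formula then applies even to large steps. Also $|V'|\le KV^{1/2}$ and $|U'|\le KU^{1/2}$.

Abbreviate $V=V(W_k)$, $\pi_k=\pi(W_k)$, $U=U(\pi_k)$, and $s=V^{1/2}+\mu$. There is a fixed $r>0$ such that, while $V\le r$, Taylor's formula and 2.5 give

$$E_k\Delta V\le-c\mu V+K\mu^2,\qquad |\Delta V|\le\xi\mu s$$

$$E_k\Delta\pi=\mu^2v(\pi_k)+O(\mu^2s),\qquad |\Delta\pi|\le\xi\mu s \tag{2.8}$$

If also $U\le r$, then

$$E_k\Delta U\le-c\mu^2U+K\mu^2s(U^{1/2}+s),\qquad |\Delta U|\le\xi\mu s(U^{1/2}+s)$$

For nonnegative $X$ and $X+\delta$ we have

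$$(X+\delta)^p\le X^p+pX^{p-1}\delta+K(X^{p-2}\delta^2+|\delta|^p)$$

For $X=V$, each resulting error term is bounded by $K\mu\cdot\mu^jV^{p-j}$ for some real $j\in[1,p]$. For $X=U$, each is bounded by $K\mu^2s^jU^{p-j/2}$ for some $j\in[1,2p]$. Young's inequality gives

$$E_k\Delta(V^p)\le-c\mu V^p+K\mu^q \tag{2.9}$$

and $E_k\Delta(U^p)\le-c\mu^2U^p+K\mu^2(V^p+\mu^{2p})$. For small $\eta$, the sum $G_k=U^p+V^p$ therefore satisfies

$$E_k\Delta G\le-c\mu^2G_k+K\mu^q\qquad\text{while }G_k\le r^p \tag{2.10}$$

We now follow the algorithm through three stages. Limits as $\eta\to0$ are in probability and uniform over the gains.

First, fix $t_1$ and let $k_1$ be the first index with $\sum_{j<k_1}\mu_j\ge t_1$. Stop the algorithm if it leaves a compact neighborhood of the averaged trajectory. Up to $k_1$ it is an Euler scheme for $f$ plus a martingale of variance at most $K(t_1+1)\eta^{1/q}$. The inequalities of Doob and Gronwall give $W_{k_1}\to\phi_{t_1}(W_1)$. Letting $t_1$ grow sufficiently slowly as $\eta\to0$, we obtain $W_{k_1}\to\pi(W_1)$.

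Second, by 2.9 the process $V(W_k)^p+K\sum_{j\ge k}\mu_j^q$, started at $k_1$ and stopped when $V>r$, is a nonnegative supermartingale. Its maximal inequality gives $\sup_{k\ge k_1}V(W_k)\to0$.

Fix $\tau_1$ and let $k_2$ be the first index with $\sum_{k_1\le j<k_2}\mu_j^2\ge\tau_1$. For any small $\delta>0$, stop when $s>\delta$. The probability of stopping tends to zero. By 2.8, between $k_1$ and $k_2$ the sequence $\pi_k$ is an Euler scheme for 2.4 with steps $\mu_k^2$. It is perturbed by a martingale of variance at most $K\delta^2(\tau_1+1)$ and by errors of total size at most $K\delta(\tau_1+1)$. Since $\delta$ is arbitrary, Doob and Gronwall give $\pi_{k_2}\to R(\tau_1)$. Letting $\tau_1$ grow sufficiently slowly, we obtain $W_{k_2}\to R_*$.

Third, apply the same maximal inequality to 2.10. With probability tending to one, $G_k\le r^p$ for all $k\ge k_2$. Almost surely on this event, $G_k$ converges and $\sum_k\mu_k^2G_k<\infty$. Since $\sum_k\mu_k^2=\infty$, the limit of $G_k$ is zero. □

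### 2.3 Failure when the squared gains are summable

Part (c) follows from the next lemma and Fubini's theorem.

**Lemma 3.** *Assume (H) and $\sum_k\mu_k^2<\infty$. If $W_1$ has a density and is independent of the inputs, then $\Pr\{W_k\to R_*\}=0$ for each $R_*\in\mathcal M$.*

*Proof.* The map $W\mapsto W+\mu h(W,x)$ is analytic. Its derivative at zero is left multiplication by $I+\mu xx^T$, which is invertible. Its Jacobian is thus nonzero almost everywhere, so every $W_m$ has a density.

Near $R_*$ use coordinates $w=(\theta,\zeta)$, where $\theta$ gives the local coordinates of $\pi(W)$ and $\zeta=(A^TA-I,Z)$. The averaged equation becomes $\dot\theta=0$, $\dot\zeta=\Phi(\theta,\zeta)$, and $\partial_\zeta\Phi$ is stable at $R_*$. Choose an inner product and a small coordinate ball $\mathcal O$ on which $\langle\beta,\partial_\zeta\Phi\,\beta\rangle\le-c|\beta|^2$ for all $\beta$. Extend the coordinate functions smoothly with compact support. For $\mu\le1$, a step from $\mathcal O$ has the form

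$$w\mapsto w+\mu h_1(w,x)+\mu^2h_2(w,x,\mu)$$

where $E\,h_1=(0,\Phi)$ and both $h_i$ are Lipschitz in $w$ with constant $\xi$.

At a large time $m$, start two copies at $w$ and $w+\delta e$, where $e$ is a unit vector in a $\theta$ direction. Give them the same inputs. Let $(\alpha_k,\beta_k)$ be their difference, and let $k^*$ be the first time either leaves $\mathcal O$. For $k<k^*$,

$$|E_k\Delta\alpha|\le K\mu^2(|\alpha_k|+|\beta_k|),\qquad E_k|\Delta\alpha|^2\le K\mu^2(|\alpha_k|^2+|\beta_k|^2) \tag{2.11}$$

$$E_k|\beta_{k+1}|^2\le(1-c\mu)|\beta_k|^2+c\mu K_1|\alpha_k|^2$$

with a fixed $K_1$. Hence the larger of $K_1E(|\alpha_k|^21_{k<k^*})$ and $E(|\beta_k|^21_{k<k^*})$ grows at most by the factor $1+K\mu_k^2$ per step. Both stay below $K\delta^2$.

Put $s_m=\sum_{k\ge m}\mu_k^2$. Splitting $\alpha$ into its martingale and predictable parts and using 2.11, we get

$$E|\alpha_{\min(k,k^*)}-\delta e|^2\le K\delta^2s_m$$

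If both copies stay in $\mathcal O$ and converge to $R_*$, then $\alpha_k\to0$. By Fatou's lemma, this has probability at most $Ks_m$, whatever the value of $\delta$.

Let $\iota(w)$ indicate that the copy started at $w$ stays in $\mathcal O$ and converges to $R_*$. For every closed ball $\mathcal B\subset\mathcal O$ and small $\delta$, we have shown that

$$E\int_{\mathcal B}\iota(w)\iota(w+\delta e)\,dw\le Ks_m\,\mathrm{vol}(\mathcal B)$$

Translation is continuous in $L^1$, so letting $\delta\to0$ gives $E\,\iota(w)\le Ks_m$ for almost every $w$. Since $W_m$ has a density and is independent of the inputs from time $m$ on,

$$\Pr\{W_k\in\mathcal O\text{ for all }k\ge m,\ W_k\to R_*\}\le Ks_m$$

As $m\to\infty$, the left side increases to $\Pr\{W_k\to R_*\}$ and the right side tends to zero. □

### 2.4 Reaching the PCA subspace

**Lemma 4.** *For Gaussian inputs and any $a\ge0$, almost every $W$ with $\|W\|_2\le1$ lies in the basin of $\mathcal M$.*

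*Proof.* Here $f=(I-WW^T)CWD$, where now $D=\mathrm{diag}(E\,g'(w_i^Tx))$ for the columns $w_i$ of $W$. Put $S=W^TCW$. The matrix $Y=W^TW-I$ satisfies $\dot Y=-YSD-DSY$, so it stays congruent to its initial value. The unit ball is therefore invariant.

The criterion

$$J(W)=\sum_iE\int_0^{w_i^Tx}g(t)\,dt \tag{2.12}$$

has gradient $CWD$, so $\dot J=|(I-WW^T)^{1/2}CWD|^2$. Thus every solution in the ball approaches a connected set of equilibria.

At an equilibrium, $CW=WS$. The range of $W$ is then invariant under $C$. Also $S=W^TWS$, and $S$ has the same range as $W^T$, so $W$ is a partial isometry. Conversely, all such matrices are equilibria. They form finitely many compact manifolds, namely orbits of the maps $W\mapsto Q_1WQ_2$, where $Q_1,Q_2$ are orthogonal and $Q_1$ commutes with $C$.

At an equilibrium of rank $r$, choose an eigenbasis in which $W=(A;0)$ with $AA^T=I_r$. Let $C_1$ be the corresponding block of $C$. For a perturbation $(X;Z)$, put $H=XA^T+AX^T$ and $\hat D=ADA^T$. The linearized equations are

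$$\dot X=-HC_1AD,\qquad \dot H=-HC_1\hat D-\hat DC_1H,\qquad \dot z_l=D(\lambda_lI-S)z_l$$

where $\lambda_l$ runs over the remaining eigenvalues of $C$.

The equation for $H$ is stable. Each $D(\lambda_lI-S)$ is similar to a symmetric matrix with the inertia of $\lambda_lI-S$. The neutral directions are therefore those with $H=0$ and $Sz_l=\lambda_lz_l$, and these are exactly the directions generated by $Q_2$ and $Q_1$. Hence no normal eigenvalue has zero real part.

If $W\notin\mathcal M$, some remaining $\lambda_l$ is at least $\lambda_M$, while $S$ has an eigenvalue at most $\lambda_{M+1}$. This gives an unstable direction, and F2 completes the proof. □

### 2.5 The drift for a gentle nonlinearity

All quantities in 2.2 and 2.3 are smooth and even in $a$ near zero. Put $\omega=a^2\sigma'''(0)/2$, so that $g(t)=t+\omega t^3/3+O(a^4|t|^5)$. Let $u$ have independent symmetric components, as in both (a) and (b). A tilde denotes conjugation, $\tilde X=RXR^T$, so that 2.4 reads $dR/d\tau=\tilde\Omega R$. Define

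$$\Xi=R(\mathrm{dg}\,S)R^T,\qquad T_{ij}=\frac{\kappa_i}{3}\sum_mR_{im}^3R_{jm}$$

Since $E\,u_iy_m^3=3\lambda_iR_{im}S_{mm}+\kappa_iR_{im}^3$, we have, up to $O(a^4)$,

$$\tilde D=I+\omega\Xi,\qquad \tilde B=\Lambda+\omega(\Lambda\Xi+T),\qquad \tilde\Gamma=\tilde B+\tilde B^T-\Lambda$$

Fix $l$ and put $\nu_i=\lambda_i/[2(\lambda_i-\lambda_l)]$. Equation 2.2 gives $\tilde N_l=\mathrm{diag}(\nu_i)+\omega N'+O(a^4)$, where

$$(\lambda_i+\lambda_j-2\lambda_l)N'_{ij}=\tfrac12(\lambda_i+\lambda_j)\Xi_{ij}+(1-\nu_i)T_{ij}+(1-\nu_j)T_{ji}$$

The $(i,j)$ entry of $\tilde D\tilde N_l\tilde B-\tilde B^T\tilde N_l\tilde D$ is

$$\omega[(\lambda_j-\lambda_i)N'_{ij}+\nu_iT_{ij}-\nu_jT_{ji}]+O(a^4)$$

Substituting in 2.3, we obtain

$$\tilde\Omega_{ij}=\omega c_{ij}\left[\frac{\lambda_j-\lambda_i}{2}\,\Xi_{ij}+\frac{\lambda_jT_{ij}-\lambda_iT_{ji}}{\lambda_i+\lambda_j}\right]+O(a^4),\qquad c_{ij}=\sum_{l>M}\frac{\lambda_l^2}{\lambda_i+\lambda_j-2\lambda_l}>0 \tag{2.13}$$

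The remainder is uniform in the $C^1$ norm on $O(M)$. Moreover, $B$, $D$, and $\Gamma$ are diagonal at each signed permutation, so the drift vanishes there exactly.

### 2.6 Principal eigenvectors

In case (a), $T=0$ and $\omega<0$. Let $F(R)=\sum_mS_{mm}^2$. Its derivative in the direction $\tilde\Omega R$ is $2\sum_{i,j}(\lambda_i-\lambda_j)\Xi_{ij}\tilde\Omega_{ij}$. By 2.13, $v/|\omega|$ converges in $C^1$, as $a\to0$, to the gradient of $F$ in the metric $\sum_{i,j}4\tilde\Omega_{ij}^2/c_{ij}$.

This $F$ is the criterion of Jacobi's diagonalization method, and its critical points were studied by Möller (2020). We need a conclusion that survives perturbation.

**Lemma 5.** *Let $\lambda_1,\dots,\lambda_M$ be generic real numbers, and fix a Riemannian metric on $O(M)$. Suppose a smooth field vanishes at the signed permutations and is sufficiently $C^1$-close to the gradient of $F$. Then these points are exponentially stable, and almost every solution converges to one of them.*

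*Proof.* Put $S_0=\mathrm{dg}\,S$. Along $Re^{t\Theta}$, with $\Theta$ skew-symmetric, $\dot F=2\langle[S,S_0],\Theta\rangle$. A critical point therefore has $[S,S_0]=0$. Grouping equal diagonal entries makes $S$ block diagonal, with a constant diagonal in each block. The Hessian is

$$\ddot F=2\,|\mathrm{dg}[S,\Theta]|^2-2\langle[S_0,\Theta],[S,\Theta]\rangle \tag{2.14}$$

The first term involves only the diagonal blocks of $\Theta$. In a basis that diagonalizes each block of $S$, the second term is

$$-2\sum_{i,j}\big((S_0)_{ii}-(S_0)_{jj}\big)(\lambda_i-\lambda_j)\Theta_{ij}^2$$

after relabeling the eigenvalues. It involves only the off-diagonal blocks and is nondegenerate in them. Thus the kernel of the Hessian consists of the block diagonal $\Theta$ with $\mathrm{dg}[S,\Theta]=0$.

A diagonal matrix orthogonal to every $\mathrm{dg}[S,\Theta]$ commutes with $S$. If it were not constant on a block, that block would split into smaller blocks whose eigenvalues have equal means. Genericity excludes this. Hence the map from block rotations to $\mathrm{dg}\,S$ is a submersion into the diagonal matrices with the given block traces.

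Its level set through $R$ is therefore a manifold of critical points whose tangent space is the kernel of the Hessian. It follows that the critical set consists of finitely many compact connected manifolds $\mathcal N_j$, each with a transversally nondegenerate Hessian.

If a block has size at least two, the first term of 2.14 supplies a positive direction, and F2 applies. Otherwise $R$ is a signed permutation and 2.14 is negative definite. Such a point attracts a fixed neighborhood exponentially for all the fields under consideration.

It remains to show that each solution eventually stays near one $\mathcal N_j$. Take disjoint tubular neighborhoods $\mathcal O_j$ small enough for the preceding conclusions. For close fields, crossing the outer half of any tube increases $F$ by at least a fixed $\delta>0$. Inside the inner halves choose neighborhoods $\mathcal O_j'$ on which $|F-F(\mathcal N_j)|<\delta/3$.

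For sufficiently close fields, $F$ increases at a rate bounded below outside $\bigcup_j\mathcal O_j'$. Every solution thus visits this union at arbitrarily late times. If it travels from $\mathcal O_j'$ out of $\mathcal O_j$, the next neighborhood it visits has a strictly larger critical value. This can happen only finitely often. □

Lemmas 4 and 5 verify the hypotheses of Lemma 2 for almost every $W_1$, because the submersion $\pi$ pulls null sets back to null sets. This proves (a).

### 2.7 Independent sources

In case (b), 2.13 reduces to $\tilde\Omega=\omega c_{12}(T-T^T)/2+O(a^4)$. The derivative of $\sum_{i,m}\kappa_iR_{im}^4$ in the direction $\tilde\Omega R$ is $12\langle T,\tilde\Omega\rangle$. Since $\omega\kappa_i>0$, the field $v/|\omega|$ converges in $C^1$ to a positive multiple of the ordinary gradient of

$$F_4(R)=\sum_{i,m}k_iR_{im}^4,\qquad k_i=|\kappa_i|$$

The signed permutations are nondegenerate maxima, since $F_4(e^\Theta)=\sum_ik_i-2\sum_{i,j}k_i\Theta_{ij}^2+O(|\Theta|^3)$.

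Every other critical point has a direction of positive curvature. For equal weights this is due to Jin (2026), whose maximal-pivot argument we adapt. Among the entries of modulus less than one, choose one maximizing $k_iR_{im}^2$. Relabel it $R_{11}=t$, and note that $t\ne0$. With $s=\sqrt{1-t^2}$, orthogonality gives

$$R=\begin{pmatrix}t&s\beta^T\\ s\alpha&R_0-t\alpha\beta^T\end{pmatrix},\qquad |\alpha|=|\beta|=1,\quad R_0\beta=0,\quad R_0^T\alpha=0$$

Varying $t$ with $\alpha,\beta,R_0$ fixed preserves orthogonality. Along this curve,

$$F_4=k_1t^4+b(1-t^2)^2+(\text{a convex function of }t),\qquad b=k_1\sum_{j>1}\beta_j^4+\sum_{i>1}k_i\alpha_i^4$$

The choice of the pivot gives $b\le2k_1t^2/s^2$ at $R$. Therefore

$$d^2F_4/dt^2\ge12k_1t^2+(12t^2-4)b\ge12k_1t^2-4s^2b\ge4k_1t^2>0$$

By F3, almost every solution of the limiting gradient flow converges to a signed permutation.

At $a=0$ the averaged equation depends only on $C$, so Lemma 4 applies to it. Hence almost every $W_1$ lies in the basin for $a=0$, and the gradient flow carries its limit $\pi(W_1)$ to a signed permutation $P$. By F1, $W_1$ remains in the basin for small $a$, and $\pi(W_1)$ is continuous in $a$. The rescaled drift therefore enters a fixed neighborhood of $P$ that is attracted exponentially for all small $a$. Lemma 2 proves (b), and with it the theorem. □

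Both the noise and the nonlinearity are essential. The matrix $N$ vanishes with the minor eigenvalues, and 2.13 vanishes for the linear rule.

The direction of the drift could not have been guessed from the criterion 2.12, which 1.1 was designed to maximize. For Gaussian inputs and $\sigma=\tanh$, we have $J=\sum_m\varphi(S_{mm})$ on $\mathcal M$, where $\varphi'=\frac12E\,g'(y_m)$ decreases with the variance. Since $S_{mm}=\sum_iR_{im}^2\lambda_i$, Jensen's inequality gives $J\ge\sum_i\varphi(\lambda_i)$. Among all orthonormal bases of the PCA subspace, the algorithm thus chooses one that *minimizes* its own criterion.

## 3 An Explicit Example

The effect is not confined to nearly linear neurons. Let $x$ be Gaussian, let $\sigma(t)=\int_0^te^{-s^2/2}ds$, and let $a>0$ be arbitrary. Standard Gaussian integrals (see Saad and Solla 1995) give

$$D_{ii}=d_i=(1+a^2S_{ii})^{-1/2},\qquad \Gamma_{ij}=a^{-2}\arcsin(a^2d_id_jS_{ij})$$

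Put $X_{ij}=\Gamma_{ij}/(d_i+d_j)$ and $S_l=S-\lambda_lI$. By 2.2, the matrix $\Upsilon_l=N_lS_lD-XD$ is skew-symmetric. The symmetry of $S_lN_lS_l$ and equation 2.3 give

$$S_l\Upsilon_lD^{-1}+D^{-1}\Upsilon_lS_l=[X,S],\qquad DS\Omega+\Omega SD=\sum_{l>M}\lambda_l^2(D\Upsilon_l+\Upsilon_lD) \tag{3.1}$$

With $\psi(d)=[2-\arcsin(1-d^2)]/d$, direct substitution shows that

$$(S_{ii}-S_{jj})\frac{d_id_j}{d_i+d_j}-(X_{ii}-X_{jj})=\frac{\psi(d_i)-\psi(d_j)}{2a^2} \tag{3.2}$$

If $1-d^2=\sin\vartheta$, then $-d^2\psi'(d)=2-\vartheta-2\tan(\pi/4-\vartheta/2)$. This is concave on $[0,\pi/2]$, with endpoint values $0$ and $2-\pi/2>0$. Hence $\psi'<0$ on $(0,1)$, and 3.2 has the sign of $S_{ii}-S_{jj}$.

*Two neurons.* Let $M=2$ and $\lambda_1>\lambda_2$. Each operator in 3.1 multiplies skew-symmetric matrices by a positive number. Thus $\Omega_{12}$ is a positive multiple of

$$(X_{11}-X_{22})S_{12}-X_{12}(S_{11}-S_{22})$$

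Since $X_{12}/S_{12}\ge d_1d_2/(d_1+d_2)$, equation 3.2 shows that $\Omega_{12}/S_{12}$ has the sign of $S_{22}-S_{11}$, also in the limit $S_{12}\to0$. Now $dS_{11}/d\tau=-2S_{12}\Omega_{12}$. Apart from the finitely many bases with $S_{11}=S_{22}$, the difference $|S_{11}-S_{22}|$ therefore increases, and the basis converges to an exponentially stable signed permutation.

*Any number of neurons with close eigenvalues.* Let $\lambda_i=\lambda+\delta\ell_i$ for $i\le M$, where $\lambda>\lambda_{M+1}$ and the $\ell_i$ are generic. Write $S=\lambda I+\delta S'$. By 3.2,

$$X=c_0I+c_1\delta S'-c_2\delta\,\mathrm{dg}\,S'+O(\delta^2),\qquad c_2>0$$

Then 3.1 gives $\Omega=c_3\delta^2[S',\mathrm{dg}\,S']+O(\delta^3)$ in $C^1$, with $c_3>0$. The leading term is the gradient of $\sum_m(S'_{mm})^2$ up to a positive factor, so Lemma 5 applies for small $\delta>0$.

In both cases, Lemmas 2 and 4 show that 1.1 learns the principal eigenvectors from almost every $W_1$ in the unit ball, however steep the given sigmoid is.

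## 4 Stability for General Sources

For unequal variances and general source distributions, the drift equation yields an explicit local criterion. Let the $u_i$ be independent and symmetrically distributed, and put

$$b_i=E\,u_ig(u_i),\qquad d_i=E\,g'(u_i),\qquad \gamma_i=E\,g(u_i)^2$$

$$\chi_{ij}=2(b_id_j-b_jd_i)^2+(d_i+d_j)\big[\gamma_i(b_j-\lambda_id_j)+\gamma_j(b_i-\lambda_jd_i)\big] \tag{4.1}$$

**Corollary 1.** *Assume (H). At each signed permutation, the linearization of 2.4 has the eigenvalues*

$$-\frac{\chi_{ij}}{2(b_i+b_j)}\sum_{l>M}\frac{\lambda_l^2}{b_i+b_j-\lambda_l(d_i+d_j)},\qquad i<j \tag{4.2}$$

*If all these $\chi_{ij}$ are positive, 1.1 learns the components from every $W_1$ in a neighborhood of the signed permutations.*

**Proof.** Relabeling the neurons and changing their signs reduces the problem to $R=I$. Let $R=e^\Theta$ and work to first order in $\Theta$. The diagonal entries of $B$, $D$, and $\Gamma$ do not change. Put $\theta=\Theta_{ij}$, $e_{ij}=b_j-\lambda_id_j$, and $\rho=b_id_j-b_jd_i$. Independence gives

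$$B_{ij}=-\theta e_{ij},\qquad B_{ji}=\theta e_{ji},\qquad \Gamma_{ij}=\theta\rho$$

Fix $l$, and put $m_i=b_i-\lambda_ld_i>0$ and $\nu_i=\gamma_i/(2m_i)$. By 2.2,

$$(m_i+m_j)(N_l)_{ij}=\theta(\rho+\nu_ie_{ij}-\nu_je_{ji})$$

Using $\rho=m_id_j-m_jd_i$, we find

$$(DN_lB-B^TN_lD)_{ij}=-\rho(N_l)_{ij}-\theta(d_i\nu_ie_{ij}+d_j\nu_je_{ji})=-\frac{\theta\chi_{ij}}{2(m_i+m_j)}$$

Equation 2.3 now gives 4.2, and Lemma 2 gives the last assertion. □

For a given distribution of $u$, the minor eigenvalues set the speed of the drift but have no effect on the signs in 4.2.

For identically distributed sources, $\chi_{ij}=4d\gamma(b-\lambda d)$. Its positivity is the familiar stability condition of Hebbian independent component analysis (Hyvärinen and Oja 1998). For the Gaussian inputs and the sigmoid of Section 3, equation 3.2 gives

$$\chi_{ij}=a^{-2}d_id_j(d_i+d_j)(\lambda_i-\lambda_j)[\psi(d_i)-\psi(d_j)]$$

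The eigenvector basis is therefore locally attracting for every $M$, every $a$, and all distinct principal eigenvalues.

## 5 Concluding Remarks

A completely symmetric subspace network can learn individual components even though its averaged equation has no preference for them. The mechanism runs on the clock $\sum_k\mu_k^2$. The summability condition normally imposed to guarantee convergence therefore stops it before it has finished.

The proof does not use the boundedness claim for 1.1 in Corollary 1 of Karhunen (1994), which fails in the generality stated there. Take $L=M=2$, $g=\tanh$, $W_1=\sqrt2I$, and $\mu_k=2/|x_k|^2$. With $y=W_1^Tx_1$ and $z=g(y)$,

$$W_2^TW_2=2I+\mu_1[z(z-y)^T+(z-y)z^T]$$

This has an eigenvalue $\lambda>2$ whenever $z$ is not parallel to $y$. A sufficiently short input along the leading left singular vector then brings the largest eigenvalue arbitrarily close to $\lambda(2\lambda-3)^2\ge2+9(\lambda-2)$. Repeating this makes the weights diverge. The linear theorem of that paper is unaffected.

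The global results above give probability arbitrarily close to one, not equal to one. They require a gentle nonlinearity or one of the cases in Section 3. For steep sigmoids with general spectra and $M\ge3$, and for non-Gaussian sources of unequal variance, only the local criterion is proved, and global convergence remains open.
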